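\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\cO}{\mathcal{O}}

\title{\LARGE\bf A Nearly Tight $\log^3 N$ Law for Learning Nash Equilibria without Communication in Stochastic Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
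We study how many rounds of play are needed until every player of an $N$-player stochastic monotone game is within $\epsilon$ of a best response. Each player observes only a noisy gradient of its own cost. The diameter of each strategy set and the second moment of each player's observation are bounded by constants, and the noise may be correlated across players. We show that the optimal number of rounds is $\epsilon^{-2}\log^3N$, up to factors polynomial in $\log\log N$ and $\log(1/\epsilon)$, when $\epsilon$ is small and $N$ exceeds a fixed power of $1/\epsilon$. The lower bound applies to all communication-free schemes, including those with shared randomness. It holds even if all players minimize the same strongly convex function, with condition number at most two. The upper bound is attained by the last iterate of a mirror descent scheme and needs only a continuous monotone mapping. We also extend the upper bound to games with $J$ differentiable convex constraints, private or shared, in which players can read the multipliers of their own constraints and sample one constraint per round. If each player appears in boundedly many constraints and a local Slater condition holds, the dependence on $N+J$ remains nearly cubic in the logarithm.
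\end{abstract}

\section{Introduction}\label{sec:intro}
Monotone games, which go back to Rosen~\cite{Rosen}, are a standard model of competition in markets and networks. In these applications the players are numerous, their costs are uncertain, and each of them sees only a small part of the system. We ask how the time needed to reach a Nash equilibrium (NE) grows with the number $N$ of players. Player $i\in[N]\triangleq\{1,\ldots,N\}$ faces the following problem.
\begin{tcolorbox}
\vspace{-0.1in}
\begin{align}\label{prob:game}\tag{P$_i$}
\min_{x_i\in X_i}\ H_i(x_i,x_{-i}),\qquad\text{given samples with }\ \E[F_i(x,\xi)]=\nabla_{x_i}H_i(x).
\end{align}
\end{tcolorbox}
\noindent Here $X_i\subseteq\R^{n_i}$ is compact and convex, $x_{-i}$ lists the strategies of the other players, and the random variable $\xi$ is common to all players. A profile $x$ is an approximate NE when
\[
\Gap_i(x)\triangleq H_i(x)-\min_{u\in X_i}H_i(u,x_{-i})
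\]
is small for \emph{every} $i$. A scheme is \emph{communication-free} if each player acts on its own gradient samples alone. This restriction is modeled on the uncoupled dynamics of~\cite{HM}, in the strong form used in~\cite{DDK}. Projected stochastic approximation (SA), extragradient methods and coordinatewise adaptive methods all satisfy it.

\medskip\noindent\textbf{Existing methods and research gap.}
Our starting point is the randomized Lagrangian stochastic approximation (RLSA) method of Alizadeh, Jalilzadeh and Yousefian~\cite{AJY} for large-scale constrained stochastic Nash games. It treats the game as a variational inequality (VI) with a continuous monotone mapping and samples one constraint per iteration. After $K$ iterations, the expected dual gap and average infeasibility are $\cO(\log K/\sqrt K)$. Related dual gap bounds appear in~\cite{NJLS,JNT} for simple sets and in~\cite{BDK,CN} for functional constraints. For Lipschitz mappings, the recursive regularization of Allen-Zhu~\cite{AZ} has led to nearly optimal bounds on the Euclidean residual, first without constraints~\cite{CL} and recently with them~\cite{Ala,JLZ,LK}.

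These criteria aggregate over the players, and the bounds involve the total noise of all players. As Table~\ref{tab:1} shows, bringing them down to the tolerance of one player takes a number of rounds polynomial in $N$. Last-iterate rates with exact gradients~\cite{GPD,CZ} also concern aggregate criteria. A logarithmic dependence on $N$ is known in other settings. It follows from linear convergence when exact gradients are regularized, as in zero-sum polymatrix games of bounded degree~\cite{ACC}, and it holds for approximate correlated equilibria~\cite{GR}. For Nash equilibria under noise, $N$ unrelated players already need about $\epsilon^{-2}\log N$ rounds for all of them to succeed, and one might expect this to be the answer in general. We show that the correct power of $\log N$ is three.

\begin{table}[t]
\centering\small
\caption{Rounds needed for accuracy $\epsilon$ without functional constraints, when each player has diameter and second moment of order one. $L_F$ is a Lipschitz constant of the mapping. The last two rows assume $\epsilon\le1/100$ and $N\ge\epsilon^{-C_0}$.}\label{tab:1}
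\smallskip
\begin{tabular}{|l|l|l|}
\hline
Ref. & Criterion & Rounds\\ \hline
SA~\cite{NJLS}, mirror-prox~\cite{JNT} & dual gap & $\cO(N^2/\epsilon^2)$\\ \hline
RLSA~\cite{AJY} & dual gap & $\tilde\cO(N^2/\epsilon^2)$\\ \hline
Accumulative regularization~\cite{JLZ} & residual & $\tilde\cO(L_F\sqrt N/\epsilon+N/\epsilon^2)$\\ \hline
Algorithm~\ref{alg} (this paper) & $\max_i\Gap_i$ & $\cO(\epsilon^{-2}\log^3N\,\log\log N)$\\ \hline
Any communication-free scheme (this paper) & $\max_i\Gap_i$ & $\Omega(\epsilon^{-2}\log^3N/\log^2(\epsilon^{-1}\log N))$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Main contributions.}
Let $K^*(N,\epsilon)$ be the least number of rounds in which a communication-free scheme finds an $\epsilon$-NE of every normalized monotone game with probability at least $1/2$ (Definition~\ref{def:scheme}). We prove that there are absolute constants $c,C,C_0>0$ such that, for $\epsilon\le1/100$ and $N\ge\epsilon^{-C_0}$,
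\begin{equation}\label{eq:main}
\frac{c\,\log^3N}{\epsilon^2\,\log^2(\epsilon^{-1}\log N)}\ \le\ K^*(N,\epsilon)\ \le\ \frac{C\,\log^3N\,\log\log N}{\epsilon^2}.
\end{equation}
If $\epsilon$ is fixed, or $1/\epsilon$ is at most a fixed power of $\log N$, the two sides differ by a factor $\cO((\log\log N)^3)$.

\smallskip\noindent(i) {\it A lower bound for all communication-free schemes.} Theorem~\ref{thm:lower} gives the left side of~\eqref{eq:main}. The hard games have scalar strategies, bounded samples, and one common cost with condition number at most two. The noise is independent across rounds and correlated across players, as the model of~\cite{AJY} allows. The proof arranges the players in $d\approx\log N/\log K$ levels, so that late movements of one level shift the gradients of the following ones. Each level either postpones these movements by $K/d$ rounds or produces a shift of about $\sqrt{d/K}$ to which the scheme does not react. The shifts add up to about $d^{3/2}/\sqrt K$, which explains the exponent. The same games force RLSA to use $N^{\Omega(1)}$ rounds (Corollary~\ref{cor:sa}).

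\smallskip\noindent(ii) {\it A nearly optimal method.} Theorem~\ref{thm:upper} gives the right side of~\eqref{eq:main} for continuous monotone mappings and samples with bounded second moments. Each player builds its own regularizer, at a length scale determined by its own past movement.

\smallskip\noindent(iii) {\it Guarantees for every constraint.} Theorem~\ref{thm:con} extends the upper bound to $J$ continuously differentiable convex constraints, each binding all players that appear in it. Players read the multipliers of their own constraints. Under a local Slater condition with fixed constants, and with boundedly many constraints per player, $N$ is replaced by $N+J$. A restarted version drives the largest violation to zero almost surely (Corollary~\ref{cor:as}). For RLSA, almost sure feasibility was shown in~\cite{AJY} along a subsequence.

\smallskip
The method uses the recursive regularization of~\cite{AZ}, relative strong convexity~\cite{LFN}, and a curvature profile familiar from parameter-free online learning~\cite{JC}. A cubed logarithm of the condition number already occurs in upper bounds based on recursive regularization~\cite{AZ,CL,JLZ}, for the same reason as here: there are $S$ stages, each run to accuracy $\epsilon/S$. The lower bound of~\cite{Foster} for that problem has a single logarithm. Our lower bound uses influences and the Margulis--Russo formula~\cite{OD}. Groups of geometrically varying size also appear in lower bounds for local distributed algorithms~\cite{KMW}.

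\medskip\noindent\textbf{Outline of the paper.}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:alg} describes the method. Section~\ref{sec:rate} proves the upper bounds. Section~\ref{sec:lower} proves the lower bound and can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:conc} concludes, and the lemmas are proved in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
Let $X\triangleq\prod_iX_i$, $F_i\triangleq\nabla_{x_i}H_i$ and $F\triangleq(F_1;\ldots;F_N)$. Norms are Euclidean and logarithms are natural unless indicated. A point $x\in X$ solves $\VI(X,F)$ if $F(x)^T(y-x)\ge0$ for all $y\in X$. A solution exists if $F$ is continuous and $X$ is nonempty, compact and convex, and it is unique if $F$ is also strongly monotone~\cite{FP}.

\begin{assumption}[Problem properties]\label{as:game}
(i) Each $X_i$ is nonempty, compact and convex, with diameter at most $D_i$, where $D_i>0$. (ii) The mapping $F$ is continuous and monotone on $X$. (iii) Each $H_i$ is convex and differentiable in $x_i$.
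\end{assumption}

\begin{assumption}[Random samples]\label{as:noise}
In round $t$ the players choose $x_t\in X$, and player $i$ observes $g_{i,t}=F_i(x_t,\xi_t)$, where the $\xi_t$ are independent copies of $\xi$. There are $G_i>0$ such that $\E[F_i(x,\xi)]=F_i(x)$ and $\E[\|F_i(x,\xi)\|^2]\le G_i^2$ for all $x\in X$.
\end{assumption}

In particular, $\|F_i(x)\|\le G_i$ on $X$. The sampled mappings $F(\cdot,\xi)$ need not be continuous or monotone.

\begin{definition}\label{def:scheme}
A profile $x\in X$ is an \emph{$\epsilon$-NE} if $\Gap_i(x)\le\epsilon G_iD_i$ for all $i$.

In a \emph{communication-free scheme} with $K$ rounds, each $x_{i,t}\in X_i$, $t\in[K+1]$, is a measurable function of $g_{i,1},\ldots,g_{i,t-1}$ and of a shared random seed that is independent of the $\xi_t$. These functions may depend on $i,t,N,K,\epsilon$, the strategy sets and the bounds $G_i,D_i$, but not otherwise on the game. The output is $x_{K+1}$. It may, for instance, be an average of earlier actions.

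We let $K^*(N,\epsilon)$ be the least $K$ with the following property. For all strategy sets of diameter at most $2$, some communication-free scheme with $K$ rounds outputs an $\epsilon$-NE with probability at least $1/2$ in every game satisfying Assumptions~\ref{as:game} and~\ref{as:noise} with $G_i=D_i=2$.
\end{definition}

Our method outputs a point very close to an exact equilibrium of a slightly perturbed game. The next lemma shows that this suffices, although $F$ has no prescribed modulus of continuity.

\begin{lemma}\label{lem:gap}
Let Assumption~\ref{as:game} hold, let $\|F_i\|\le G_i$ on $X$, and let $\zeta\in(0,1]$. Suppose that $x^*$ solves $\VI(X,F+v)$ for a vector $v$ with $\|v_i\|\le\zeta G_i$ for all $i$. If $a\in X$ satisfies $\sum_iG_i\|a_i-x_i^*\|\le\zeta^2\min_iG_iD_i$, then $\Gap_i(a)\le4\zeta G_iD_i$ for all $i$.
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
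Algorithm~\ref{alg} has $S\ge2$ stages of $T$ rounds each. Given a tolerance $\zeta\in(0,1]$, all players use
\begin{equation}\label{eq:par}
c_0\triangleq10^{-6},\qquad\eta\triangleq\frac{\zeta}{3S},\qquad\gamma\triangleq c_0\eta^2,\qquad T\triangleq\Big\lceil\frac1\gamma\log\frac{6S}{c_0}\Big\rceil.
\end{equation}
The total number of rounds is $ST=\cO(\zeta^{-2}S^3\log S)$. We have not optimized the constants. The regularizers are built from the functions
\[
q(r)\triangleq\log\frac{8(1+r)}{8+r},\qquad\psi(r)\triangleq\int_0^rq(s)\,ds\qquad(r\ge0).
\]
The function $q$ is increasing and concave, with $q(0)=0$, $q(1)>1/2$ and $q<\log8<2.1$. We write
\[
B_{i,k}(u,z)\triangleq\Psi_{i,k}(u)-\Psi_{i,k}(z)-\nabla\Psi_{i,k}(z)^T(u-z)
\]
for the Bregman distance of the regularizer $\Psi_{i,k}$ that player $i$ uses in stage $k$.

\begin{algorithm}[t]
\caption{Locally anchored mirror descent, as run by player $i$}\label{alg}
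\begin{algorithmic}[1]
\State\textbf{input}: $a_{i,0}\in X_i$, bounds $G_i,D_i$, and the parameters in~\eqref{eq:par}
\State Set $x_i:=a_{i,0}$, $\rho_{i,0}:=D_i$ and $\Psi_{i,0}(u):=\frac{\eta G_i}{2D_i}\|u-a_{i,0}\|^2$
\For{$k=0,\ldots,S-1$}
\For{$T$ rounds}
\State Play $x_i$ and observe $g_i$
\State Set $\hat g_i:=g_i$ if $\|g_i\|\le\eta G_i/(4\gamma)$, and $\hat g_i:=0$ otherwise
\State Update $x_i:=\arg\min_{u\in X_i}\big\{\gamma(\hat g_i+\nabla\Psi_{i,k}(x_i))^Tu+B_{i,k}(u,x_i)\big\}$
\EndFor
\State Set $a_{i,k+1}:=x_i$ and $\rho_{i,k+1}:=(\rho_{i,k}+\|a_{i,k+1}-a_{i,k}\|)/8$
\State Set $\Psi_{i,k+1}(u):=\Psi_{i,k}(u)+\eta G_i\rho_{i,k+1}\,\psi(\|u-a_{i,k+1}\|/\rho_{i,k+1})$
\EndFor
\State\textbf{output}: $a_{i,S}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
A quadratic regularizer of growing strength would immobilize a player whose environment changes late. Here each added term has a gradient of norm $\cO(\eta G_i)$, so a player with a substantial incentive can still move far. The update minimizes an explicit strongly convex function over $X_i$. This costs more arithmetic than a projection but requires no further samples.
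\end{remark}

\begin{lemma}[Properties of the regularizers]\label{lem:reg}
For all $i$ and $0\le k\le S$, the function $\Psi_{i,k}$ is twice continuously differentiable, and the following hold.

\noindent(i) $\|\nabla\Psi_{i,k}(u)\|\le\zeta G_i$ for all $u\in X_i$.

\noindent(ii) $\nabla^2\Psi_{i,k}(u)\succeq\eta G_i(\rho_{i,k}+\|u-a_{i,k}\|)^{-1}I$ for all $u$.

\noindent(iii) Let $e=\|u-z\|$ and $w=\rho_{i,k}+\|z-a_{i,k}\|$, and let $B$ be either $B_{i,k}(u,z)$ or $B_{i,k}(z,u)$. Then
\[
B\ge\frac{\eta G_ie^2}{2(w+e)}\qquad\text{and}\qquad G_ie\le\kappa G_iw+\frac{4B}{\kappa\eta}\quad\text{for all }\kappa\in(0,1].
\]
\end{lemma}

\section{Convergence and rate analysis}\label{sec:rate}
Let $\Psi_k(x)\triangleq\sum_i\Psi_{i,k}(x_i)$, and let $x_k^*$ be the unique solution of $\VI(X,F+\nabla\Psi_k)$. Both are determined by the history $\mathcal F_k$ at the start of stage $k$. Define
\[
W_k\triangleq\sum_iG_i\big(\rho_{i,k}+\|x^*_{i,k}-a_{i,k}\|\big),\qquad E_k\triangleq\sum_iG_i\|a_{i,k+1}-x^*_{i,k}\|.
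\]
We show that the error $E_k$ of a stage is a small fraction of $W_k$, whatever the number of players. As a result, $W_k$ decays geometrically.

\begin{proposition}\label{prop:contract}
Let Assumptions~\ref{as:game}(i)--(ii) and~\ref{as:noise} hold, where $F$ need not arise from a game. Then $\E[W_{k+1}\mid\mathcal F_k]\le W_k/2$ for $0\le k<S$. Consequently, $x^*\triangleq x_S^*$ solves $\VI(X,F+v)$ for a random vector $v$ with $\|v_i\|\le\zeta G_i$ for all $i$, and
\[
\E\Big[\sum_iG_i\|a_{i,S}-x_i^*\|\Big]\le2^{1-S}\sum_iG_iD_i.
\]
\end{proposition}

\begin{proof}
\emph{One round.} Fix a stage $k$ and a player $i$, and omit both indices. Let $z$ and $z^+$ be the player's actions before and after an update, and let $z^*=x^*_{i,k}$. Put
\[
h=\hat g+\nabla\Psi(z),\qquad e=\|z-z^*\|,\qquad w=\rho+\|z^*-a\|,\qquad r=\rho+\|z-a\|\le w+e.
\]
By the truncation, Lemma~\ref{lem:reg}(i) and $4\gamma\le\eta$, we have $\gamma\|h\|\le\eta G/2$. The optimality condition of the update is
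\begin{equation}\label{eq:opt}
(\gamma h+\nabla\Psi(z^+)-\nabla\Psi(z))^T(u-z^+)\ge0\qquad\text{for all }u\in X_i.
\end{equation}
Let $s=\|z^+-z\|$. Taking $u=z$ in~\eqref{eq:opt} and using Lemma~\ref{lem:reg}(iii) gives
\[
\frac{\eta Gs^2}{r+s}\le B(z^+,z)+B(z,z^+)\le\gamma\|h\|s.
\]
Thus $s/(r+s)\le\gamma\|h\|/(\eta G)\le1/2$. This implies $s\le r$, and then $s\le2r\gamma\|h\|/(\eta G)$. Taking $u=z^*$ in~\eqref{eq:opt} and using the three-point identity, we obtain
\[
B(z^*,z^+)\le B(z^*,z)+\gamma h^T(z^*-z^+)\le B(z^*,z)-\gamma h^T(z-z^*)+\frac{2\gamma^2r\|h\|^2}{\eta G}.
\]
Let $x$ be the current profile, and let $\E'$ denote expectation given all earlier rounds. We have $\E'[\|h\|^2]\le4G^2$ and
\[
\|\E'[\hat g]-F_i(x)\|\le\frac{4\gamma}{\eta G}\E'[\|g\|^2]\le\frac{4\gamma G}{\eta}.
\]
Since $\gamma=c_0\eta^2$, it follows that
\begin{equation}\label{eq:round}
\E'[B(z^*,z^+)]\le B(z^*,z)-\gamma(F_i(x)+\nabla\Psi(z))^T(z-z^*)+12\gamma c_0\eta G(w+e).
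\end{equation}
By Lemma~\ref{lem:reg}(iii) with $\kappa=1$, the last term is at most $24\gamma c_0\eta Gw+48\gamma c_0B(z,z^*)$.

\emph{One stage.} Monotonicity of $F$ and the definition of $x_k^*$ yield
\begin{align*}
(F(x)+\nabla\Psi_k(x))^T(x-x_k^*)&\ge(\nabla\Psi_k(x)-\nabla\Psi_k(x_k^*))^T(x-x_k^*)\\
&=\sum_i\big(B_{i,k}(x^*_{i,k},x_i)+B_{i,k}(x_i,x^*_{i,k})\big).
\end{align*}
Let $U_t$ be the expectation, given $\mathcal F_k$, of $\sum_iB_{i,k}(x^*_{i,k},x_i)$ after $t$ rounds of the stage. Summing~\eqref{eq:round} over the players and using $48c_0\le1$ gives
\[
U_{t+1}\le(1-\gamma)U_t+24\gamma c_0\eta W_k.
\]
Lemma~\ref{lem:reg}(i) gives $U_0\le2\zeta W_k=6S\eta W_k$. Hence $U_T\le25c_0\eta W_k$ by the choice of $T$. Applying Lemma~\ref{lem:reg}(iii) with $\kappa=1/40$, we get
\begin{equation}\label{eq:stage}
\E[E_k\mid\mathcal F_k]\le W_k/40+4000c_0W_k\le W_k/20.
\end{equation}

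\emph{Change of regularizer.} Add the inequalities that define $x_k^*$ and $x_{k+1}^*$, each tested at the other point. Since $F+\nabla\Psi_k$ is monotone,
\begin{equation}\label{eq:change}
\nabla(\Psi_{k+1}-\Psi_k)(x_{k+1}^*)^T(x_{k+1}^*-x_k^*)\le0.
\end{equation}
Let $s_i=\|x^*_{i,k+1}-a_{i,k+1}\|$ and $q_i=q(s_i/\rho_{i,k+1})$. Block $i$ of the gradient in~\eqref{eq:change} has norm $\eta G_iq_i$ and points from $a_{i,k+1}$ toward $x^*_{i,k+1}$. Therefore
\[
\sum_iG_iq_is_i\le\sum_iG_iq_i\|a_{i,k+1}-x^*_{i,k}\|\le2.1E_k.
\]
Because $q(1)>1/2$, we have $s_i\le\rho_{i,k+1}+2q_is_i$. The triangle inequality gives $\sum_iG_i\rho_{i,k+1}\le(W_k+E_k)/8$. Hence
\[
W_{k+1}\le(W_k+E_k)/4+4.2E_k\le W_k/4+5E_k.
\]
Together with~\eqref{eq:stage}, this proves the contraction. The remaining claims follow from $W_0\le2\sum_iG_iD_i$ and Lemma~\ref{lem:reg}(i), with $v=\nabla\Psi_S(x_S^*)$.
\end{proof}

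\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:game} and~\ref{as:noise} hold, let $\epsilon,\delta\in(0,1)$, and put $M\triangleq\sum_iG_iD_i/\min_iG_iD_i$. Run Algorithm~\ref{alg} with $\zeta=\epsilon/4$ and $S=\lceil\log_2(32M/(\delta\epsilon^2))\rceil$. Its output is an $\epsilon$-NE with probability at least $1-\delta$, and the number of rounds is
\[
\cO\big(\epsilon^{-2}L^3\log L\big),\qquad L\triangleq\log\frac{8M}{\epsilon\delta}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:contract} and Markov's inequality, $\sum_iG_i\|a_{i,S}-x_i^*\|\le\zeta^2\min_iG_iD_i$ with probability at least $1-\delta$. Lemma~\ref{lem:gap} then applies. The number of rounds follows from~\eqref{eq:par}.
\end{proof}

When $G_i=D_i=2$ we have $M=N$. For $N\ge1/\epsilon$ and $\epsilon\le1/100$, taking $\delta=1/2$ gives the right side of~\eqref{eq:main}.

We next add functional constraints $f_j(x)\le0$, $j\in[J]$. Let $\mathcal J_i$ be the set of constraints that depend on $x_i$. Player $i$ is bound by all of them, and every constraint belongs to some $\mathcal J_i$.

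\begin{assumption}[Local constraints]\label{as:con}
There are positive constants $m,C_f,D_f,\alpha,R$, with $m$ an integer, such that the following hold.

\noindent(i) Each $f_j$ is convex and continuously differentiable, with $|f_j|\le D_f$ and $\|\nabla_{x_i}f_j\|\le C_f$ on $X$. Also, $|\mathcal J_i|\le m$ for all $i$.

\noindent(ii) For each $j$ and $x\in X$ there is $\hat x\in X$ with $\sum_i\|\hat x_i-x_i\|\le R$, $f_j(\hat x)\le-\alpha$, and $f_l(\hat x)\le\max\{f_l(x),-\alpha\}$ for all $l$.
\end{assumption}

\begin{remark}
The usual Slater condition with margin $\alpha$ implies (ii) with $R=\sum_iD_i$. Often $R$ is independent of $N$. If the constraints are private and each player has a Slater point with margin $\alpha$, one can take $R=\max_iD_i$. Capacity constraints are another example. Suppose that $0\in X_i\subseteq\R^{n_i}_+$ and that each $f_j$ is nondecreasing, involves at most $m'$ players, and satisfies $f_j(0)\le-\alpha$. Setting those players to zero gives $R=m'\max_iD_i$.
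\end{remark}

Let $G_i=G$ and $D_i=D$ for all $i$, and put $\Lambda\triangleq5GR/\alpha$. We run Algorithm~\ref{alg} on the $N+J$ blocks of $X\times[0,\Lambda]^J$, with the continuous monotone mapping
\[
\Phi(x,\lambda)\triangleq\Big(F(x)+\sum_j\lambda_j\nabla f_j(x);\ -f_1(x);\ldots;-f_J(x)\Big).
\]
Constraints are sampled in the spirit of~\cite{AJY}. Each player lists its constraints in $m$ slots, some possibly empty, and draws one slot uniformly and independently in each round. If it draws constraint $j$, it adds $m\lambda_j\nabla_{x_i}f_j(x)$ to $F_i(x,\xi)$. Each multiplier $\lambda_j$ is maintained by one player that appears in $f_j$ and can be read by the others that do. Its sample is $-mf_j(x)$ if that player draws $j$, and zero otherwise. Assumption~\ref{as:noise} holds for $\Phi$ with the bound $G'\triangleq G+m\Lambda C_f$ for players and $G''\triangleq\sqrt mD_f$ for multipliers.

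\begin{theorem}[Constrained games]\label{thm:con}
Let Assumptions~\ref{as:game}--\ref{as:con} hold with $G_i=G$ and $D_i=D$. Let $\epsilon,\delta\in(0,1/2]$ and $L\triangleq\log((N+J)/(\epsilon\delta))$. For suitable $\zeta\le\epsilon$ and $S$, the method above uses at most $C\epsilon^{-2}L^3\log L$ rounds, where $C$ depends only on $G,D,C_f,D_f,m,\alpha,R$. With probability at least $1-\delta$, its primal output $a$ has the following properties.

\noindent(i) $f_j(a)\le\epsilon$ for every $j$.

\noindent(ii) $H_i(a)-H_i(u,a_{-i})\le\epsilon$ for every $i$ and every $u\in X_i$ with $f_j(u,a_{-i})\le[f_j(a)]_+$ for all $j\in\mathcal J_i$.
\end{theorem}

\begin{proof}
Let $\zeta\le\min\{\epsilon,G/G',\alpha/(2G'')\}$ and
\[
S=\Big\lceil\log_2\frac{2(NG'D+JG''\Lambda)}{\delta\zeta^2G'D}\Big\rceil.
\]
Proposition~\ref{prop:contract} provides a solution $(x^*,\lambda^*)$ of the VI with mapping $\Phi+(v;v')$, where $\|v_i\|\le\zeta G'$ and $|v'_j|\le\zeta G''$. With probability at least $1-\delta$ we have $\sum_i\|a_i-x_i^*\|\le\zeta^2D$. We work on this event. The multiplier blocks of the VI give
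\begin{equation}\label{eq:slack}
\lambda_j^*>0\ \Longrightarrow\ f_j(x^*)\ge-\zeta G''\ge-\alpha/2,\qquad\qquad\lambda_j^*<\Lambda\ \Longrightarrow\ f_j(x^*)\le\zeta G''.
\end{equation}
Suppose that $\lambda_j^*>0$, and take $\hat x$ from Assumption~\ref{as:con}(ii) at $x^*$. The primal blocks, convexity and~\eqref{eq:slack} imply
\[
0\le(F(x^*)+v)^T(\hat x-x^*)+\sum_l\lambda_l^*(f_l(\hat x)-f_l(x^*))\le2GR-\lambda_j^*\alpha/2.
\]
Hence $\lambda_j^*<\Lambda$ for all $j$. Put $e_0=\zeta G''+C_fD\zeta^2$. By~\eqref{eq:slack}, we have $f_j(a)\le e_0$ for all $j$, and $f_j(a)\ge-e_0$ whenever $\lambda_j^*>0$.

The game with costs $H_i+\sum_{j\in\mathcal J_i}\lambda_j^*f_j$ satisfies the hypotheses of Lemma~\ref{lem:gap} with gradient bound $G'$. For $u$ as in (ii), it follows that
\[
H_i(a)-H_i(u,a_{-i})\le4\zeta G'D+\sum_{j\in\mathcal J_i}\lambda_j^*\big([f_j(a)]_+-f_j(a)\big)\le4\zeta G'D+m\Lambda e_0.
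\]
It remains to take $\zeta$ equal to $\epsilon$ times a small constant that depends only on the listed quantities.
\end{proof}

\begin{corollary}\label{cor:as}
In the setting of Theorem~\ref{thm:con}, run the method successively with $\epsilon=\delta=2^{-r}$ for $r=1,2,\ldots$. After $K$ rounds, report the output of the last completed run. Almost surely, for all large $K$, this point satisfies (i) and (ii) with $\epsilon=\cO(\sqrt{L_K^3\log L_K/K})$, where $L_K\triangleq\log((N+J)K)$.
\end{corollary}

\begin{proof}
By the Borel--Cantelli lemma, almost surely only finitely many runs fail. Let $r$ be the last completed run. Its length is at least $\zeta^{-2}\ge4^r$, so $4^r\le K$. Summing the lengths of the first $r+1$ runs then gives $K=\cO(4^rL_K^3\log L_K)$, which is the claimed bound on $2^{-r}$.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}
Throughout this section, $K\ge100$, $\beta\in[1/K,1/4]$, $p\triangleq K^{-4}$ and $X_i=[-1,1]$. In the games we construct, a player that plays $x_i$ observes $\beta x_i+s$ for a random sign $s\in\{\pm1\}$. Once the seed is fixed, its behavior is therefore described by a \emph{rule}. This is a family of maps $A_t:\{\pm1\}^K\to[-1,1]$, $t\in[K+1]$, where $A_t(s)$ depends only on $s_1,\ldots,s_{t-1}$. We write $\varphi\triangleq A_{K+1}$ for the output. We first mislead a single rule in an idealized process, and then reproduce that process inside a fixed game.

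For $\mu\in[-\frac12,\frac12]^K$, let $\E_\mu$ denote expectation over independent signs $s_t$ with means $\mu_t$. If $\mu$ has a $(K+1)$st entry, that entry is ignored here. For a function $h$ on $\{\pm1\}^K$, let
\[
\partial_th(s)\triangleq\tfrac12\big(h(s^{t\to1})-h(s^{t\to-1})\big),
\]
where the superscript replaces entry $t$. The \emph{influence} of round $t$ on the output is $I_t(\mu)\triangleq\E_\mu[|\partial_t\varphi|]$.

Suppose that the rounds after $\tau$ have little influence. The next lemma raises the means in those rounds while barely changing the mean output. When it stops, either a much later round has become influential, or the means have risen substantially, or a prescribed limit has been reached.

\begin{lemma}\label{lem:ramp}
Let $T>0$, $\omega\triangleq\frac14\sqrt{\log K/T}$, $\tau\in\{0,\ldots,K\}$ and $\bar\theta\in(0,1]$. Let $b\in[0,1]^K$ satisfy $b_t=0$ for $t\le\tau$, and let $\mu+ub\in[-\frac12,\frac12]^K$ for all $u\in[0,\bar\theta]$. Suppose that $I_t(\mu)<p$ for all $t>\tau$. Then there is $\theta\in[0,\bar\theta]$ such that
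\[
\big|\E_{\mu+\theta b}[\varphi]-\E_\mu[\varphi]\big|\le5\theta/K
\]
and at least one of the following holds.
\begin{itemize}
\item[(a)] $I_t(\mu+\theta b)\ge p$ for some $t>\tau+T$.
\item[(b)] $\theta\ge\omega$, and $I_t(\mu+\theta b)\ge p$ for some $t>\tau$.
\item[(c)] $\theta=\bar\theta$.
\end{itemize}
\end{lemma}

A fixed game has no clock, so a direction $b$ that vanishes up to time $\tau$ has to be generated by the players. We obtain it from two copies of the rule that receive almost the same signs. For $|m|,|\tilde m|\le1/2$ with $|m-\tilde m|\le1/K$, define a distribution on $\{\pm1\}^2$ by
\begin{equation}\label{eq:Q}
Q_{m,\tilde m}(s,\tilde s)\triangleq\tfrac14\big(1+ms+\tilde m\tilde s+(1-2/K)s\tilde s\big).
\end{equation}
Its marginals have means $m$ and $\tilde m$, and every atom of $Q_{m,m}$ has mass at least $1/(2K)$. Let
\[
\chi(u)\triangleq1-[1-u^2]_+^3.
\]
This function is even and twice continuously differentiable, with values in $[0,1]$. It satisfies $\chi(0)=0$, $\chi(u)=1$ for $|u|\ge1$, $|\chi'|\le2$ and $|\chi''|\le6$. For two sign strings $s,\tilde s$, put
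\[
b_t(s,\tilde s)\triangleq\chi\big(K^4(A_t(s)-A_t(\tilde s))\big),\qquad t\in[K+1].
\]

\begin{lemma}\label{lem:twin}
Let the pairs $(s_t,\tilde s_t)$, $t\in[K]$, be independent with distributions $Q_{\mu_t,\mu_t}$. If $I_\tau(\mu)\ge p$, then with probability at least $K^{-6}$,
\begin{equation}\label{eq:twin}
b_t(s,\tilde s)=0\ \text{ for all }t\le\tau\qquad\text{and}\qquad b_{K+1}(s,\tilde s)=1.
\end{equation}
\end{lemma}

\begin{definition}[Cascade]\label{def:cascade}
A \emph{cascade} of depth $d$ for a rule $A$ consists of random pairs of sign strings $(s^k,\tilde s^k)$, $k\in[d]$, and numbers $\theta_0,\ldots,\theta_{d-1}$ with $\sum_k|\theta_k|\le\beta$. Each $\theta_k$ is a deterministic function of the first $k$ pairs. Given the first $k-1$ pairs, the $(s_t^k,\tilde s_t^k)$, $t\in[K]$, are independent with distributions $Q_{\mu_t^k,\mu_t^k}$, where
\[
\mu_t^k\triangleq\theta_0+\sum_{1\le j<k}\theta_j\,b_t(s^j,\tilde s^j),\qquad t\in[K+1].
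\]
An outcome \emph{defeats} $A$ if $\sigma\mu^d_{K+1}=\beta$ and $\sigma\varphi(s^d)\ge-1/4$ for some $\sigma\in\{\pm1\}$.
\end{definition}

To interpret the last condition, note that a player whose final gradient is $\beta x_i+\sigma\beta$ has best response $-\sigma$. A defeated rule outputs a point far from it.

\begin{proposition}\label{prop:cascade}
Let $d=\lfloor5(K\beta^2/\log K)^{1/3}\rfloor+2$. Every rule has a cascade of depth $d$ that defeats it with probability at least $K^{-6d}$.
\end{proposition}

\begin{proof}
We may assume that $\E_0[\varphi]\ge0$. Otherwise we treat the rule $s\mapsto-A_t(-s)$ and then negate all strings and all $\theta_k$. Put $\nu=(K\beta^2/\log K)^{1/3}$ and use Lemma~\ref{lem:ramp} with $T=K/\nu$. Then $K/T=\nu$ and $\beta/\omega=4\nu$.

We choose nonnegative numbers $\theta_k$ in steps $k=0,1,\ldots$. The construction is \emph{complete} when their sum reaches $\beta$, and all later $\theta_k$ are then zero. We maintain the following invariant: if the construction is not complete before step $k\ge1$, then some round has influence at least $p$ under $\mu^k$.

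In step $0$, we take $\theta_0=0$ if $I_t(0)\ge p$ for some $t$. Otherwise we take $\theta_0$ from Lemma~\ref{lem:ramp} with $\mu=0$, $\tau=0$, $b=(1,\ldots,1)$ and $\bar\theta=\beta$. The invariant holds in both cases.

In step $k\ge1$, if the construction is not complete, let $\tau_k$ be the last round with $I_{\tau_k}(\mu^k)\ge p$. Call the step \emph{successful} if $(s^k,\tilde s^k)$ satisfies~\eqref{eq:twin} with $\tau=\tau_k$. By Lemma~\ref{lem:twin}, this has conditional probability at least $K^{-6}$. If the step fails, we abandon the construction and set $\theta_k$ and all later numbers to zero. If it succeeds, we take $\theta_k$ from Lemma~\ref{lem:ramp} with
\[
\mu=\mu^k,\qquad\tau=\tau_k,\qquad b=b(s^k,\tilde s^k),\qquad\bar\theta=\beta-\sum_{j<k}\theta_j.
\]
The lemma applies because all the means involved lie in $[0,\beta]$. In case (c) the construction is complete. Otherwise the invariant is preserved and $\tau_{k+1}>\tau_k$. Moreover, either $\tau_{k+1}>\tau_k+T$ or $\theta_k\ge\omega$.

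The first of these alternatives occurs at most $K/T$ times, and the second at most $\beta/\omega$ times. Thus at most $\lfloor5\nu\rfloor=d-2$ successful steps $k\ge1$ leave the construction incomplete. With probability at least $K^{-6(d-1)}$, it is therefore complete by step $d-1$. On this event, $\mu^d_{K+1}=\sum_k\theta_k=\beta$ by~\eqref{eq:twin}. Adding the bounds from Lemma~\ref{lem:ramp} gives
\[
\E_{\mu^d}[\varphi]\ge-5\beta/K\ge-1/8.
\]
Since $\varphi\le1$, the conditional probability that $\varphi(s^d)\ge-1/4$ is at least $1/10\ge K^{-6}$.
\end{proof}

A cascade chooses its coefficients after seeing entire sign strings, and its later levels do not affect its earlier ones. Neither feature is available in the games we need. We deal with the first by guessing the coefficients and taking many independent copies. We deal with the second by making each level much smaller than the one before.

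\begin{proposition}\label{prop:game}
Let $2\le d\le K/2$ and $N\ge K^{33d}$. There is a finitely supported distribution on $N$-player games, depending only on $N,K,d,\beta$, with the following properties.

\noindent(i) In each game all players have the same cost $H$, and $\frac{2\beta}3I\preceq\nabla^2H\preceq\frac{4\beta}3I$ on $[-1,1]^N$. Every sample has the form $\beta x_i\pm1$, and Assumptions~\ref{as:game} and~\ref{as:noise} hold with $G_i=D_i=2$.

\noindent(ii) Consider a deterministic communication-free scheme. Suppose that the average of the rules of any nonempty set of players has a cascade of depth $d$ that defeats it with probability at least $K^{-6d}$. Then $\max_i\Gap_i(x_{K+1})\ge\beta/6$ with probability at least $0.9$ over the game and the samples.
\end{proposition}

\begin{proof}
\emph{Construction.} Let $N_k=K^{21+10(d-k)}$ for $k\in[d]$. Fix $10K^{11d}$ disjoint pools, each with $2\sum_kN_k\le3K^{11+10d}$ players. This uses at most $30K^{11+21d}\le N$ players. For each pool, make the following two random choices, with all choices independent. First, split the pool uniformly at random into $2d$ labeled groups, two of size $N_k$ for each level $k$. Second, draw $(\vartheta_0,\ldots,\vartheta_{d-1})$ uniformly from
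\[
\Theta\triangleq\Big\{\vartheta\in(K^{-5}\mathbb Z)^d:\ \sum_j|\vartheta_j|\le\beta\Big\}.
\]
Note that $|\Theta|\le K^{5d}$. Let $y_k$ and $\tilde y_k$ be the average actions of the first and second groups at level $k$, and define
\[
m_k(x)\triangleq\vartheta_0+\sum_{1\le j<k}\vartheta_j\,\chi\big(K^4(y_j-\tilde y_j)\big),\qquad P(x)\triangleq\sum_{k=1}^dN_k(y_k+\tilde y_k)\,m_k(x).
\]
The common cost $H$ is $\frac\beta2\|x\|^2$ plus the sum of the functions $P$ over all pools.

For a player $i$ at level $k$, the derivative $\partial P/\partial x_i$ equals $m_k+r_k$ in the first group and $m_k-r_k$ in the second. Here $r_d=0$, and for $k<d$,
\[
r_k(x)=K^4\vartheta_k\,\chi'\big(K^4(y_k-\tilde y_k)\big)\sum_{l>k}\frac{N_l}{N_k}(y_l+\tilde y_l).
\]
Thus $|m_k|\le1/4$ and $|r_k|\le2K^{-6}$. In each round, independently for each pool and level, draw $(s,\tilde s)$ from $Q_{m_k+r_k,\,m_k-r_k}$. Players in the first group observe $\beta x_i+s$, and those in the second observe $\beta x_i+\tilde s$. Players outside the pools observe $\beta x_i$ plus a fair sign. These samples are unbiased and bounded by $2$. They can be generated from $x$ and a vector $\xi$ of independent uniform variables, so Assumption~\ref{as:noise} holds.

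\emph{Curvature.} Along a unit vector, the derivative of $y_k\pm\tilde y_k$ has absolute value at most $\sqrt{2/N_k}$. For $j<k$, the second derivative of $N_k(y_k+\tilde y_k)\chi(K^4(y_j-\tilde y_j))$ along that vector therefore has absolute value at most
\[
8K^4\sqrt{N_k/N_j}+24K^8N_k/N_j.
\]
The sum of these bounds over $k>j$ is at most $16/K+48/K^2\le1/3$. Hence $\|\nabla^2P\|\le\beta/3$. Different pools involve different coordinates, so (i) follows.

\emph{Comparison with the cascade.} Fix a pool, let $A$ be the average of its players' rules, and take a cascade for $A$ as in (ii). Fix an outcome $\mathbf s=(s^k,\tilde s^k)_{k\in[d]}$ that defeats $A$. It determines the numbers $\theta_j$ and $\mu_t^k$, and its probability in the cascade is
\[
\pi(\mathbf s)=\prod_{k=1}^d\prod_{t=1}^KQ_{\mu_t^k,\mu_t^k}(s_t^k,\tilde s_t^k).
\]
For any split of the pool, let $x_t$ be the actions that result when its groups receive the strings $\mathbf s$. Given the split and $\vartheta$, the probability that the game produces $\mathbf s$ is
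\begin{equation}\label{eq:real}
\prod_{t=1}^K\prod_{k=1}^dQ_{m_k(x_t)+r_k(x_t),\,m_k(x_t)-r_k(x_t)}(s_t^k,\tilde s_t^k).
\end{equation}

Call the split \emph{good for $\mathbf s$} if, for all $k\in[d]$ and $t\in[K+1]$, the two group averages of $x_t$ at level $k$ lie within $K^{-9}$ of $A_t(s^k)$ and $A_t(\tilde s^k)$, respectively. Since $\mathbf s$ is fixed, each group average is the mean of a sample drawn without replacement from fixed numbers in $[-1,1]$. Its expectation is the stated value and its variance is at most $1/N_k\le K^{-21}$. By Chebyshev's inequality, the split is good with probability at least $1-2d(K+1)K^{-3}\ge1/2$.

Independently, with probability at least $K^{-5d}$, each $\vartheta_j$ equals $\theta_j$ rounded toward zero to the grid $K^{-5}\mathbb Z$. If both events occur, then for all $k\in[d]$ and $t\in[K+1]$,
\begin{equation}\label{eq:close}
|m_k(x_t)\pm r_k(x_t)-\mu_t^k|\le dK^{-5}+\beta\cdot2K^4\cdot2K^{-9}+2K^{-6}\le K^{-4}.
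\end{equation}
By~\eqref{eq:Q}, each factor in~\eqref{eq:real} is then within $K^{-4}/2$ of the corresponding factor of $\pi(\mathbf s)$, and the latter is at least $1/(2K)$. So~\eqref{eq:real} is at least $(1-K^{-3})^{dK}\pi(\mathbf s)\ge\pi(\mathbf s)/2$.

Suppose that both events occur and the game produces $\mathbf s$. Let $\sigma$ be as in Definition~\ref{def:cascade}. Some player $i$ in the first group of level $d$ has $\sigma x_{i,K+1}\ge-1/4-K^{-9}$. By~\eqref{eq:close} and $\beta\ge1/K$,
\[
\sigma F_i(x_{K+1})\ge\beta(-1/4-K^{-9})+\beta-K^{-4}\ge2\beta/3.
\]
The deviation to $x_{i,K+1}-\sigma/2$ is feasible. By (i), it lowers the cost by at least $\frac{2\beta}3\cdot\frac12-\frac{2\beta}3\cdot\frac14=\frac\beta6$.

The events just described are disjoint for different $\mathbf s$. Summing over the outcomes that defeat $A$, we find that the pool contains a player with gap at least $\beta/6$ with probability at least
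\[
\tfrac12\cdot K^{-5d}\cdot\tfrac12\cdot K^{-6d}=\tfrac14K^{-11d}.
\]
The pools evolve independently. Hence some pool contains such a player with probability at least $1-e^{-5/2}>0.9$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $C_0\ge1$ with the following property. Let $0<\epsilon\le1/100$ and $N\ge\epsilon^{-C_0}$. Consider any communication-free scheme on $[-1,1]^N$ that uses at most
\[
\frac{c\,\log^3N}{\epsilon^2\,\log^2(\epsilon^{-1}\log N)}
\]
rounds. Then there is a game satisfying Assumptions~\ref{as:game} and~\ref{as:noise} with $G_i=D_i=2$ in which the output is an $\epsilon$-NE with probability at most $0.1$. In this game the samples are bounded by $2$, and all players have the same strongly convex cost, with condition number at most $2$.
\end{theorem}

\begin{proof}
Put $\beta=25\epsilon$, $\ell=\log(\epsilon^{-1}\log N)$, $z=(\log N)/\ell$ and $K=\lfloor c\epsilon^{-2}z^3\ell\rfloor$. By adding idle rounds, we may assume that the scheme uses exactly $K$ rounds. Choose $c\le1$ with $5(5625c)^{1/3}\le1/66$. We have $\ell\le(\log N)/C_0+\log\log N$ and $N\ge100^{C_0}$. A sufficiently large $C_0$ therefore ensures that $z\ge396$ and $cz^3\ge2$. Then $K\ge\epsilon^{-2}$, so $K\ge100$ and $\beta\in[1/K,1/4]$. Also, $\log K\le3\ell$.

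The depth $d$ of Proposition~\ref{prop:cascade} satisfies $d\le5(K/16)^{1/3}+2\le K/2$ and
\[
d\log K\le5(K\beta^2)^{1/3}(\log K)^{2/3}+2\log K\le\Big(5(5625c)^{1/3}+\frac6z\Big)\log N\le\frac{\log N}{33}.
\]
An average of rules is a rule. Hence Propositions~\ref{prop:cascade} and~\ref{prop:game} apply for every value of the seed. The distribution on games does not depend on the seed. By averaging, there is one game in its support for which
\[
\max_i\Gap_i(x_{K+1})\ge\beta/6>4\epsilon
\]
with probability at least $0.9$ over the seed and the samples. Since $G_iD_i=4$, such an output is not an $\epsilon$-NE.
\end{proof}

This proves the left side of~\eqref{eq:main}. For schemes whose output remains sensitive to the last sample, two levels are enough, and the bound becomes polynomial in $N$.

\begin{corollary}\label{cor:sa}
Let $K\ge100$ and $N\ge K^{66}$. Consider projected SA on $[-1,1]^N$, given by $x_{t+1}=\Pi_X[x_t-\gamma_tF(x_t,\xi_t)]$, with output $\sum_{t=1}^{K+1}w_tx_t$ for fixed convex weights $w_t$. Suppose that $\gamma_K\le1$ and $w_{K+1}\gamma_K\ge2K^{-4}$. Then there is a game as in Proposition~\ref{prop:game}(i) in which the output has $\max_i\Gap_i\ge1/24$ with probability at least $0.9$.
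\end{corollary}

\begin{proof}
Take $\beta=1/4$. Changing a player's last sign from $-1$ to $1$ lowers its output by at least $w_{K+1}\gamma_K$. Every average of the players' rules therefore has $I_K(0)\ge p$. Choose $\sigma$ with $\sigma\E_0[\varphi]\ge0$, and use the cascade with $\theta_0=0$ and $\theta_1=\sigma\beta$. By Lemma~\ref{lem:twin}, with probability at least $K^{-6}$ we have $\mu_t^2=0$ for $t\le K$ and $\mu^2_{K+1}=\sigma\beta$. Given this event, $\sigma\varphi(s^2)\ge-1/4$ with probability at least $1/10$. Now apply Proposition~\ref{prop:game} with $d=2$.
\end{proof}

With the single constraint function $f_1\equiv-1$, RLSA reduces to projected SA with averaging. For any fixed stepsize constant, the stepsizes and weights of~\cite[Theorem~1]{AJY} satisfy the hypotheses of Corollary~\ref{cor:sa} for all large $K$.

\section{Conclusion}\label{sec:conc}
For communication-free learning in stochastic monotone games, we have determined the exponent of $\log N$ in the number of rounds needed to bring every player to a fixed small accuracy. It equals three, both for continuous monotone mappings and for well-conditioned games with a common cost. The upper bound extends to sampled functional constraints under Assumption~\ref{as:con}. The factors involving $\log\log N$ and $\log(1/\epsilon)$ in~\eqref{eq:main} remain to be settled. Our lower bound also relies on noise that is correlated across players and on the absence of communication. We do not know the optimal exponent when the players' noises are independent or when a coordinator sees all the samples.

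\section{Appendix}\label{sec:app}
\subsection{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
Fix $i$ and $u\in X_i$, and let $y=(a_i+\zeta(u-a_i),a_{-i})$. By monotonicity,
\[
(F(y)+v)^T(x^*-y)\le(F(x^*)+v)^T(x^*-y)\le0.
\]
Consequently,
\[
\zeta(F_i(y)+v_i)^T(a_i-u)=(F(y)+v)^T(a-y)\le(F(y)+v)^T(a-x^*)\le2\zeta^2G_iD_i.
\]
Thus $F_i(y)^T(a_i-u)\le3\zeta G_iD_i$. Convexity gives
\[
H_i(y)-H_i(u,a_{-i})\le(1-\zeta)F_i(y)^T(a_i-u)\le3\zeta G_iD_i.
\]
The gradient bound gives $H_i(a)-H_i(y)\le\zeta G_iD_i$. Adding the last two inequalities proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}
\begin{proof}
We omit the index $i$. Consider $u\mapsto\rho\,\psi(\|u-a\|/\rho)$ and put $r=\|u-a\|/\rho$. Its gradient has norm $q(r)<2.1$. For $r>0$, its Hessian has eigenvalue $q'(r)/\rho$ in the radial direction and $q(r)/(r\rho)$ in the orthogonal directions. Both tend to $q'(0)/\rho$ as $r\to0$, so the function is twice continuously differentiable. Concavity gives $q(r)/r\ge q'(r)$. The Hessian is therefore at least
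\begin{equation}\label{eq:hess}
\frac{q'(r)}\rho I=\Big(\frac1{\rho+\|u-a\|}-\frac1{8\rho+\|u-a\|}\Big)I.
\end{equation}

\noindent(i) On $X_i$ we have $\|\nabla\Psi_k\|\le(1+2.1k)\eta G\le3S\eta G=\zeta G$, since $k\le S$ and $S\ge2$.

\noindent(ii) The claim holds for $k=0$ because $\rho_0=D$. If it holds for $k$, the triangle inequality and the definition of $\rho_{k+1}$ give
\[
\nabla^2\Psi_k(u)\succeq\frac{\eta G}{8\rho_{k+1}+\|u-a_{k+1}\|}I.
\]
Adding $\eta G$ times~\eqref{eq:hess} proves it for $k+1$.

\noindent(iii) By (ii), the Hessian is at least $\eta G(w+e)^{-1}I$ on the segment from $z$ to $u$. This gives the first inequality. The second is immediate if $e\le\kappa w$. Otherwise $e/(w+e)\ge\kappa/2$, and so $B\ge\kappa\eta Ge/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ramp}}
\begin{proof}
The set of $\theta\in[0,\bar\theta]$ for which (a), (b) or (c) holds is closed and nonempty. Let $\theta$ be its least element, and write $\mu(u)=\mu+ub$. Differentiating the product measure gives, for any function $h$ on $\{\pm1\}^K$,
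\begin{equation}\label{eq:russo}
\frac{\partial}{\partial\mu_r}\E_\mu[h]=\E_\mu[\partial_rh]=\E_\mu\Big[h(s)\frac{s_r}{1+\mu_rs_r}\Big].
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
I_t(\mu(u))\le5K^2p\qquad\text{for all }t>\tau\text{ and }0\le u<\theta.
\end{equation}
The lemma follows from this, because~\eqref{eq:russo} then gives, for $u<\theta$,
\[
\Big|\frac{d}{du}\E_{\mu(u)}[\varphi]\Big|\le\sum_{t>\tau}I_t(\mu(u))\le5K^3p=5/K.
\]

If $\omega\le u<\theta$, then~\eqref{eq:claim} holds because (b) fails at $u$. Now let $u<\min\{\theta,\omega\}$. Fix $t>\tau$ and put $h=|\partial_t\varphi|$, which takes values in $[0,1]$. Using the two forms of~\eqref{eq:russo} for the earlier and later rounds, respectively, we obtain
\begin{equation}\label{eq:split}
\frac d{du}I_t(\mu(u))=\E_{\mu(u)}[hZ]+\sum_{r>\tau+T}b_r\E_{\mu(u)}[\partial_rh],\qquad Z\triangleq\sum_{\tau<r\le\tau+T}\frac{b_rs_r}{1+\mu_r(u)s_r},
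\end{equation}
where $r$ ranges over $[K]$.

The variable $Z$ is a sum of at most $T$ independent centered terms, each with range of length at most $8/3$. Also, $|Z|\le2K$. With $\lambda=4\sqrt{T\log K}$, Hoeffding's inequality gives $\Prob(Z>\lambda)\le\exp(-9\lambda^2/(32T))\le p$. Hence
\[
\E_{\mu(u)}[hZ]\le\lambda I_t(\mu(u))+2Kp.
\]
For the second term in~\eqref{eq:split}, note that $\partial_th=0$. For $r\ne t$,
\[
|\partial_rh(s)|\le|\partial_r\partial_t\varphi(s)|\le\tfrac12\big(|\partial_r\varphi(s^{t\to1})|+|\partial_r\varphi(s^{t\to-1})|\big).
\]
Each value of $s_t$ has probability at least $1/4$, so $\E_{\mu(u)}[|\partial_rh|]\le2I_r(\mu(u))$. This is less than $2p$ for $r>\tau+T$, because (a) fails at $u$. Altogether,
\[
\frac d{du}I_t(\mu(u))\le\lambda I_t(\mu(u))+4Kp.
\]
Since $I_t(\mu)<p$, $u\le1$ and $\lambda\omega=\log K$, Gr\"onwall's inequality yields $I_t(\mu(u))\le(p+4Kp)e^{\lambda\omega}\le5K^2p$. This proves~\eqref{eq:claim}.
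\end{proof}

\subsection{Proof of Lemma~\ref{lem:twin}}
\begin{proof}
Since $|\partial_\tau\varphi|\le1$ and $I_\tau(\mu)\ge p$, we have $|\partial_\tau\varphi(s)|\ge p/2$ with probability at least $p/2$. Given $s$, the events $\{\tilde s_t\ne s_t\}$ are independent. By~\eqref{eq:Q}, their probabilities are
\[
\frac1{K(1+\mu_ts_t)}\in\Big[\frac2{3K},\frac2K\Big].
\]
The two strings thus differ exactly at position $\tau$ with conditional probability at least $\frac2{3K}(1-\frac2K)^{K-1}\ge\frac1{12K}$. Both events occur with probability at least $p/(24K)\ge K^{-6}$. In that case $A_t(s)=A_t(\tilde s)$ for $t\le\tau$, while $|\varphi(s)-\varphi(\tilde s)|=2|\partial_\tau\varphi(s)|\ge K^{-4}$. This gives~\eqref{eq:twin}.
\end{proof}

\end{document}
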